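# A Short Proof of Information Compression in Dynamic Information Disclosure Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-horizon game of Tang and Subramanian, in which a principal picks a public experiment at each stage and a receiver with finitely many actions controls a hidden finite-state Markov system. They showed that, with sufficiently many experiment outcomes, a backward recursion over triangulations of the belief simplex can always be solved, and that every solution gives a Perfect Bayesian equilibrium in belief based strategies. We give a short, elementary proof of both statements. Ties between the principal's optimal choices are broken lexicographically, and one exchange argument shows that the resulting supports form the required triangulation. One induction then verifies the equilibrium for both players. As many outcomes as states are enough. The proof also allows a finite-valued public observation between each action and the next experiment.

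## I. INTRODUCTION

Regulators, testing agencies and online platforms often decide what evidence is produced, while someone else decides what to do with it. When the interaction is repeated, the public record grows at every stage. It is then useful to know whether both parties can act on a fixed-size summary of that record and still be in equilibrium.

In the static setting, the value of choosing an experiment is given by a concave closure [1], [2]. Work on dynamic settings treats either myopic receivers [3], [4] or receivers with long-term objectives [5]–[7]. Within the second group, Tang and Subramanian [8] studied a principal who commits to one public experiment at a time. They showed that the current belief about the state is an adequate summary: their recursion produces a belief based equilibrium [8, Theorem 1], and it always has a solution [8, Proposition 1].

Their proof, the only one known to us, has two parts. To solve the recursion, they lift finitely many beliefs to a polytope one dimension higher, invoke the existence of a point set triangulation, restrict it to the upper faces, and project it back. To verify the equilibrium, they construct a Markov decision process for each player and apply dynamic programming and the persuasion theorem of [2].

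**Contributions:** We prove both statements, for every choice that the recursion permits, without these constructions. An exchange argument (Lemma 1) replaces the triangulation theory, and one induction replaces the two decision processes. We also treat public noisy observations between stages (Proposition 2), a case left unresolved in [8, Section VI].

The tools we use are classical. Lexicographic tie-breaking in linear programming goes back to [9]. The link between optimal supports and triangulations is due to Walkup and Wets [10]; see also [11], [12]. Lemma 1 is a version of that link, which we prove directly. Our reduction to finitely many beliefs condenses the first part of the proof of [8, Lemma 3], and similar reductions appear in [13], [14]. The induction is the usual one-stage deviation argument [15].

**Organization:** Section I-A shows why ties matter. Sections II and III give the model and the geometric lemma. Section IV contains the main results, and Section V illustrates them. Section VI compares the two proofs, and Section VII concludes. Lemma 1 and Theorem 1 are proved in the Appendix.

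**Notation:** Subscripts denote time and superscripts denote players. The set of distributions on a finite set $\mathcal X$ is $\Delta(\mathcal X)$. For a finitely supported $\eta$, we write $\langle\eta,f\rangle=\sum_p\eta(p)f(p)$.

### A. A Motivating Example

It is not enough to pick some optimal experiment at each belief.

**Example 1.** There are two stages and two states, $0$ and $1$. Let $p$ denote the probability of state $1$, with prior $p=1/4$. At stage 1 the receiver has two actions:

- *Keep* leaves the state unchanged. It pays the principal $1$ and the receiver $0$.
- *Reset* moves the state to $0$. It pays the principal $0$ and the receiver $\frac12-\frac32X_1$.

At stage 2 the receiver earns $1$ for guessing the state correctly and $0$ otherwise. The principal earns nothing, so every stage 2 experiment is optimal.

Suppose that at stage 2 the principal reveals the state if $p>1/2$ and reveals nothing otherwise. To the receiver, *reset* is worth $\frac32(1-p)$, while *keep* is worth $1$ if $p>1/2$ and $1-p$ otherwise. The receiver therefore keeps exactly when $p>1/2$. At stage 1 the principal can make the probability of this event arbitrarily close to $1/2$, but cannot reach $1/2$. No optimal experiment exists.

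Ties must thus be broken coherently across beliefs. A lexicographic rule will do this.

## II. PROBLEM FORMULATION

We recall the *signal picking game* of [8], played by a principal $A$ and a receiver $B$. Neither observes the state $X_t\in\mathcal X_t$, and $X_1\sim\hat\pi$. Each stage $t=1,\dots,T$ runs as follows.

1. The principal publicly picks an experiment, that is, a kernel $\sigma_t:\mathcal X_t\to\Delta(\mathcal M_t)$.
2. Both players see its outcome $M_t\sim\sigma_t(\cdot|X_t)$.
3. The receiver publicly picks $U_t\in\mathcal U_t$, and player $i$ accrues $r_t^i(X_t,U_t)$.
4. The next state is drawn from $P_t(\cdot|X_t,U_t)$.

The prior, kernels and reward functions are known to both players. Each maximizes their expected total reward.

**Assumption 1.** All state, action and outcome sets are finite and non-empty, and $|\mathcal M_t|\ge|\mathcal X_t|$.

The inequality quantifies the requirement in [8] that $\mathcal M_t$ be sufficiently large. It is used only to construct experiments.

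The principal moves at histories $(\sigma_{1:t-1},m_{1:t-1},u_{1:t-1})\in\mathcal H_t^A$, and the receiver at histories $(\sigma_{1:t},m_{1:t},u_{1:t-1})\in\mathcal H_t^B$. The set $\mathcal H_{T+1}^A$ consists of the terminal histories. A (pure) strategy profile $g$ assigns a move $g(h)$ to every non-terminal history $h$.

A belief system $\mu$ assigns to each stage $t$ history a distribution $\mu(h)$ of the path $X_{1:t}$. Let $J^i(h;g)$ be the expectation of $\sum_{s=t}^T r_s^i(X_s,U_s)$ when $X_{1:t}\sim\mu(h)$ and play continues from $h$ according to $g$. This expectation is a finite sum.

**Definition 1.** The pair $(g,\mu)$ is a *Perfect Bayesian equilibrium* (PBE) if

- at no history $h\in\mathcal H_t^i$ can player $i$ increase $J^i(h;g)$ by changing their own strategy; and
- $\mu$ obeys Bayes' rule wherever its denominator is positive.

## III. BACKGROUND: DISCRETE GEOMETRY

We use the Minkowski–Weyl theorem [16, Chapter 1]. It says that a subset of $\mathbb R^d$ is the convex hull of finitely many points if and only if it is bounded and defined by finitely many weak linear inequalities. Such a set is a *polytope*, and it is the convex hull of its finitely many vertices. Finitely generated cones are also defined by finitely many weak linear inequalities.

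Let $\Omega=\Delta(\mathcal X)$ with $\mathcal X$ finite.

**Definition 2.** A *splitting* of $\pi\in\Omega$ is a finitely supported distribution on $\Omega$ with mean $\pi$. The *concave closure* of $f:\Omega\to\mathbb R$ is the upper envelope of the convex hull of its graph, that is,
$$\operatorname{cav}(f)(\pi)=\sup\{\langle\eta,f\rangle:\eta\text{ is a splitting of }\pi\}.$$

**Definition 3.** A *simplex* is a set $\operatorname{conv}S$ with $S$ affinely independent. Its *faces* are the sets $\operatorname{conv}S'$ with $S'\subseteq S$. A *triangulation* $\gamma$ of $\Omega$ is a finite family of simplices with union $\Omega$, closed under taking faces, in which any two members intersect in a common (possibly empty) face.

If $\pi\in C\in\gamma$, let $\mathbb C(\pi,\gamma)$ be the unique splitting of $\pi$ on the vertices of $C$. It does not depend on $C$: for two choices of $C$, both splittings equal the one on the common face. The *interpolation* of $f$ is
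$$\mathbb I(f,\gamma)(\pi)=\langle\mathbb C(\pi,\gamma),f\rangle,$$
which is affine on each simplex of $\gamma$. Let $\arg\operatorname{cav}(f)$ be the set of triangulations $\gamma$ with $\mathbb I(f,\gamma)=\operatorname{cav}(f)$.

**Lemma 1.** *Let $f:\Omega\to\mathbb R$, and let $F\subseteq\Omega$ be finite. Suppose that every $\pi\in\Omega$ has a splitting $\eta\in\Delta(F)$ with $\langle\eta,f\rangle\ge f(\pi)$. Then $\arg\operatorname{cav}(f)\neq\emptyset$.*

The proof is in Appendix A.

## IV. MAIN RESULTS

For $\pi\in\Delta(\mathcal X_t)$, write
$$r_t^i(\pi,u)=\sum_x\pi(x)r_t^i(x,u),\qquad \ell_t(\pi,u)=\sum_x\pi(x)P_t(\cdot|x,u).$$
Under an experiment $\sigma$, the probability of outcome $m$ and the resulting posterior are
$$w(m|\pi,\sigma)=\sum_x\pi(x)\sigma(m|x),\qquad \xi(\pi,\sigma,m)(x)=\frac{\pi(x)\sigma(m|x)}{w(m|\pi,\sigma)}.$$
When the denominator vanishes, $\xi$ is taken to be uniform.

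We say that $\sigma$ *induces* $\eta$ from $\pi$ if $\eta$ is the law of $\xi(\pi,\sigma,M)$ for $M\sim w(\cdot|\pi,\sigma)$. Such an $\eta$ is a splitting of $\pi$, because $\sum_m\pi(x)\sigma(m|x)=\pi(x)$.

**Definition 4** ([8]). The *canonical belief* $\kappa(h)$ is $\hat\pi$ at the empty history, and is updated by
$$\kappa(h,\sigma,m)=\xi(\kappa(h),\sigma,m),\qquad \kappa(h,u)=\ell_t(\kappa(h),u)$$
for $h\in\mathcal H_t^A$ and $h\in\mathcal H_t^B$ respectively. A *canonical belief based* (CBB) strategy of player $i$ has the form $h\mapsto\lambda_t^i(\kappa(h))$ on each $\mathcal H_t^i$.

The next two statements are Theorem 1 and Proposition 1 of [8].

**Theorem 1.** *Under Assumption 1, put $V_{T+1}^A=V_{T+1}^B=0$. For $t=T,\dots,1$ and $i\in\{A,B\}$, let*

$$q_t^i(\pi,u)=r_t^i(\pi,u)+V_{t+1}^i(\ell_t(\pi,u)),\tag{1a}$$
$$\Upsilon_t(\pi)=\arg\max_{u\in\mathcal U_t}q_t^B(\pi,u),\tag{1b}$$
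$$v_t^A(\pi)=\max_{u\in\Upsilon_t(\pi)}q_t^A(\pi,u),\tag{1c}$$
$$v_t^B(\pi)=\max_{u\in\mathcal U_t}q_t^B(\pi,u),\tag{1d}$$
$$\gamma_t\in\arg\operatorname{cav}(v_t^A),\tag{1e}$$
$$V_t^i=\mathbb I(v_t^i,\gamma_t).\tag{1f}$$

*Take any maximizer $\lambda_t^B(\pi)$ in (1c), and any experiment $\lambda_t^A(\pi)$ inducing $\mathbb C(\pi,\gamma_t)$ from $\pi$. Then the CBB profile $\lambda$, with a suitable belief system, is a PBE in which player $i$ has payoff $V_1^i(\hat\pi)$.*

*Proof Outline.* The prescribed moves preserve the values in (1) for both players. Any other move cannot raise the value of the player who makes it. Backward induction over histories turns these two facts into the theorem. Appendix B gives the full argument. ∎

**Proposition 1.** *Under Assumption 1, the set in (1e) is non-empty, however $\gamma_T,\dots,\gamma_{t+1}$ were chosen. Moreover, a profile $\lambda$ as in Theorem 1 exists.*

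*Proof.* Both functions $V_{t+1}^i$ are affine on each simplex of $\gamma_{t+1}$. For $t=T$, take $\gamma_{T+1}$ to consist of the faces of $\Delta(\mathcal X_{T+1})$.

**Step 1: The triangulation.** For each action $u$ and each tuple $(C_a)_{a\in\mathcal U_t}$ of simplices of $\gamma_{t+1}$, consider the set $D$ of beliefs $\pi$ such that
$$\ell_t(\pi,a)\in C_a\quad\text{and}\quad q_t^B(\pi,u)\ge q_t^B(\pi,a)\qquad\text{for all }a\in\mathcal U_t.\tag{2}$$
The membership conditions define a polytope on which every $q_t^i(\cdot,a)$ is affine. Hence $D$ is a polytope too. Let $F$ consist of the vertices of all these finitely many sets $D$.

Given $\pi$, choose a maximizer $u$ in (1c) and simplices $C_a\ni\ell_t(\pi,a)$. Then $\pi$ lies in the corresponding $D$, so it has a splitting $\eta$ on the vertices of $D$. Since $u\in\Upsilon_t(p)$ for every $p\in D$,
$$v_t^A(\pi)=q_t^A(\pi,u)=\langle\eta,q_t^A(\cdot,u)\rangle\le\langle\eta,v_t^A\rangle.$$
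Lemma 1 now provides $\gamma_t$.

**Step 2: The strategies.** The maximizer $\lambda_t^B(\pi)$ exists because $\mathcal U_t$ is finite. For $\lambda_t^A(\pi)$ we use the standard splitting formula [1], [2]. Let $\mathbb C(\pi,\gamma_t)$ put weights $\alpha_j>0$ on $p_1,\dots,p_k$. These points are affinely independent, so $k\le|\mathcal X_t|\le|\mathcal M_t|$.

Choose distinct outcomes $m_1,\dots,m_k$. Set $\sigma(m_j|x)=\alpha_jp_j(x)/\pi(x)$ if $\pi(x)>0$, and let $\sigma(\cdot|x)$ be arbitrary otherwise. Then $\pi(x)\sigma(m_j|x)=\alpha_jp_j(x)$ for all $x$. Thus $m_j$ has probability $\alpha_j$ and posterior $p_j$, as required. ∎

### A. Extension

Suppose now that, after the action at stage $t$ and before the next experiment, both players see an observation $Y_t$ from a finite set. The pair $(X_{t+1},Y_t)$ is drawn from a known kernel $Q_t(\cdot,\cdot|X_t,U_t)$, and histories record $Y_t$. As in [8, Proposition 2], some actions may also end the game.

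Define linear maps
$$(L_t^{u,y}\pi)(x')=\sum_x\pi(x)Q_t(x',y|x,u),$$
except that $L_t^{u,y}=0$ if $u$ ends the game. Write $|z|$ for the sum of the coordinates of $z\ge0$. If play continues, the canonical belief after $(u,y)$ is $L_t^{u,y}\pi/|L_t^{u,y}\pi|$, taken to be uniform when the denominator vanishes.

This update need not be affine. However, its denominator cancels in expected values, as in partially observed control [17]. To use this, put $\widetilde V(z)=|z|\,V(z/|z|)$ and $\widetilde V(0)=0$.

**Proposition 2.** *Under Assumption 1, Theorem 1 and Proposition 1 hold for this game when (1a) is replaced by*
$$q_t^i(\pi,u)=r_t^i(\pi,u)+\sum_y\widetilde V_{t+1}^i(L_t^{u,y}\pi).$$

*Proof.* Beliefs have coordinate sum one, so on each $C\in\gamma_{t+1}$ the function $V_{t+1}^i$ agrees with a linear form. Then $\widetilde V_{t+1}^i$ agrees with that form on the cone generated by $C$. These cones cover the non-negative orthant. The proof of Proposition 1 therefore applies with tuples $(C_{a,y})$ and with the membership conditions $L_t^{a,y}\pi\in\operatorname{cone}(C_{a,y})$ in (2).

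In Appendix B, update the path belief after $(u,y)$ by multiplying by $Q_t(x_{t+1},y|x_t,u)$ and normalizing, again using the uniform distribution if the product vanishes. The term $J^i((h,u);g)$ in (4) becomes $\sum_y|L_t^{u,y}\pi|\,J^i((h,u,y);g)$, or zero if $u$ ends the game. The weights are non-negative, so the induction is unchanged. ∎

## V. EXAMPLES

**Example 2.** We apply the construction to Example 1, taking $\mathcal X_3$ to be a single point. The rule in Appendix A breaks ties by putting as much weight as possible on the first point of $F$, then on the second, and so on.

At stage 2 we have $v_2^A=0$ and $F=\{0,\frac12,1\}$. If $0$ is listed first, the rule selects full revelation at every belief, so $V_2^B=1$. At stage 1 the receiver then keeps exactly when $p\ge\frac13$. The principal splits the prior into $0$ and $\frac13$ and earns $\frac34$.

If $\frac12$ is listed first, the rule gives the triangulation with intervals $[0,\frac12]$ and $[\frac12,1]$, so $V_2^B(p)=\max(p,1-p)$. The receiver keeps exactly when $p\ge\frac35$, and the principal earns $\frac5{12}$. Both orders give equilibria, with different payoffs for the principal.

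## VI. DISCUSSION

The order of construction accounts for the shorter geometry. In [8], the triangulation is built first and optimal splittings are read off from it. We choose the splittings first. One exchange argument then gives both the affine independence of their supports and the correct intersections. No lifted polytope, restriction to upper faces, or existence theorem for triangulations is needed. A separate calculus of piecewise linear functions is also unnecessary, since (1f) supplies the affine pieces for the next step.

The verification is shorter because it bounds the payoff of an arbitrary history dependent deviation directly. We never need to show that either player faces a Markov decision process. The principal's one-stage inequality is just the definition of the concave closure.

## VII. CONCLUSION AND FUTURE WORK

We proved the theorem of Tang and Subramanian, including the solvability of its recursion, using an exchange argument, a reduction to vertices and one induction. The same proof handles finite-valued public observations between stages. Infinite horizons and multiple receivers are not covered, since the finite set $F$ of Proposition 1 need not be available there.

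## APPENDIX

### A. Proof of the Discrete Geometric Result

*Proof of Lemma 1.* List $F=\{p_1,\dots,p_n\}$, and give each $\eta\in\Delta(F)$ the score
$$s(\eta)=\big(\langle\eta,f\rangle,\ \eta(p_1),\dots,\eta(p_n)\big),$$
which is linear and injective in $\eta$. The splittings of $\pi$ in $\Delta(F)$ form a non-empty compact set. Maximizing the coordinates of $s$ in turn leaves exactly one of them, $\eta_\pi$, whose score is lexicographically largest. By hypothesis, $\langle\eta_\pi,f\rangle\ge f(\pi)$. Call a set $S$ *admissible* if $S\subseteq\operatorname{supp}\eta_\pi$ for some $\pi$.

**Step 1:** *If a splitting $\theta$ of $\omega$ is supported in an admissible set, then $\theta=\eta_\omega$.*

Let $\operatorname{supp}\theta\subseteq\operatorname{supp}\eta_\pi$. For small $\varepsilon>0$, the vector
$$\eta_\pi+\varepsilon(\eta_\omega-\theta)$$
is non-negative, with total mass one and mean $\pi$. If $\theta\ne\eta_\omega$, its score lexicographically exceeds that of $\eta_\pi$, which is impossible.

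**Step 2:** *The family $\gamma=\{\operatorname{conv}S: S\text{ admissible}\}$ is a triangulation, and $\mathbb C(\pi,\gamma)=\eta_\pi$.*

Let $S$ and $S'$ be admissible. By Step 1, each $\omega\in\operatorname{conv}S$ has exactly one splitting supported in $S$, namely $\eta_\omega$. Hence $S$ is affinely independent. If $\omega$ also lies in $\operatorname{conv}S'$, then $\eta_\omega$ is supported in $S\cap S'$. Therefore
$$\operatorname{conv}S\cap\operatorname{conv}S'=\operatorname{conv}(S\cap S'),$$
which is a common face. Subsets of admissible sets are admissible, so the finite family $\gamma$ is closed under taking faces. Finally, each $\pi$ lies in the simplex $\operatorname{conv}(\operatorname{supp}\eta_\pi)$, where its splitting is $\eta_\pi$.

**Step 3:** *$\mathbb I(f,\gamma)=\operatorname{cav}(f)$.*

Let $\theta$ be any splitting of $\pi$. The mixture $\sum_\omega\theta(\omega)\eta_\omega$ is a splitting of $\pi$ in $\Delta(F)$, so
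$$\langle\theta,f\rangle\le\sum_\omega\theta(\omega)\langle\eta_\omega,f\rangle\le\langle\eta_\pi,f\rangle=\mathbb I(f,\gamma)(\pi).$$
Equality holds for $\theta=\eta_\pi$. ∎

### B. Proof of the Main Result

*Proof of Theorem 1.*

**Step 1: Beliefs.** As in [8], start from $\hat\pi$. For $h\in\mathcal H_t^A$ and $h\in\mathcal H_t^B$ respectively, set
$$\mu(h,\sigma,m)(x_{1:t})\propto\mu(h)(x_{1:t})\,\sigma(m|x_t),$$
$$\mu(h,u)(x_{1:t+1})=\mu(h)(x_{1:t})\,P_t(x_{t+1}|x_t,u).$$
If the first product vanishes identically, use the uniform distribution.

Under any profile, the move at $h$ is a function of $h$, so conditioning on it does not change the law of the states. These formulas are therefore Bayes' rule under every profile. That is, if play starts at $h$ with law $\mu(h)$, then given any next history $h'$ of positive probability, the states have law $\mu(h')$. Summing out past states shows, inductively, that the current state has marginal $\kappa(h)$ under $\mu(h)$.

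**Step 2: Sequential rationality.** Fix a player $i$ and any profile $g$ in which the other player follows $\lambda$.

**Induction Invariant:** At every stage $t$ history,
$$J^i(h;g)\le\begin{cases}V_t^i(\kappa(h))&\text{if }h\in\mathcal H_t^A,\\ v_t^i(\kappa(h))&\text{if }h\in\mathcal H_t^B,\end{cases}\tag{3}$$
with equality if $g=\lambda$.

**Induction Base:** On $\mathcal H_{T+1}^A$, both sides are zero.

**Induction Step:** Assume the invariant on $\mathcal H_{t+1}^A$. For $h\in\mathcal H_t^B$, put $\pi=\kappa(h)$ and $u=g(h)$. By Step 1 and (1a),
$$J^i(h;g)=r_t^i(\pi,u)+J^i((h,u);g)\le q_t^i(\pi,u)\le v_t^i(\pi).\tag{4}$$
If $u=\lambda_t^B(\pi)$, the last relation is an equality for either player, by (1b)–(1d). Otherwise $i=B$, and it follows from (1d).

For $h\in\mathcal H_t^A$, put $\pi=\kappa(h)$ and $\sigma=g(h)$, and let $\sigma$ induce $\eta$ from $\pi$. Conditioning on the outcome and using (4) gives
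$$J^i(h;g)=\sum_m w(m|\pi,\sigma)\,J^i((h,\sigma,m);g)\le\langle\eta,v_t^i\rangle\le V_t^i(\pi).\tag{5}$$
If $\sigma=\lambda_t^A(\pi)$, the last relation is an equality for either player, by (1f). Otherwise $i=A$, and it holds because $\eta$ is a splitting of $\pi$ and $V_t^A=\operatorname{cav}(v_t^A)$. When $g=\lambda$, every relation in (4) and (5) is an equality. This completes the induction.

By (3), $J^i(h;g)\le J^i(h;\lambda)$ at every history, on or off the equilibrium path. Hence $(\lambda,\mu)$ is a PBE. At the empty history, (3) gives the payoffs $V_1^i(\hat\pi)$. ∎
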